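# Limits on Parallel Alternatives to SAGE for Penalized Maximum-Likelihood Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Space-alternating generalized EM (SAGE) algorithms for Poisson image reconstruction update one pixel at a time. They often raise the objective much more per iteration than EM algorithms, which update all pixels at once. This report bounds how much of that advantage *any* parallel algorithm can recover in the worst case. We consider $d\times d$ images with a uniform background and the usual quadratic penalty. The measurements are line sums along a fixed set of lattice directions that includes the rows, the columns and one family of diagonals. Under two mild bounds on the iterates, one simultaneous EM-type iteration achieves at least $1/(35d)$ of the increase produced by a sweep of SAGE. We prove that the exponent is best possible, unless every problem solvable in polynomial time is solvable in polylogarithmic space: for every $\delta>0$, no algorithm running in polylogarithmic parallel time guarantees the fraction $d^{\delta-1}$ of the increase from a raster sweep. Under the same assumption, no such algorithm always maximizes the penalized likelihood to within $d^{1-\delta}$.

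## I. INTRODUCTION

Emission tomography and other photon-counting techniques lead to large Poisson likelihoods, which are maximized iteratively under a nonnegativity constraint. The EM algorithm [1] and De Pierro's penalized version [2] update the pixels *simultaneously*. They suit parallel computers, but their steps are small. Coordinate ascent [3] and the SAGE algorithms of Fessler and Hero [4] update the pixels *sequentially* and take much larger steps.

Fessler and Hero gave a statistical reason for the difference. A sequential update can assign nearly all of a ray's background events to the pixel being updated. A simultaneous update must divide them among the pixels on the ray. They applied this idea to both kinds of algorithm, obtaining PML-SAGE-5 and PML-DePierro-3, and only the first improved substantially. They left open whether a better division, a better complete-data space, or a grouped update could bring the speed of SAGE to fine-grain parallel computers [4, Section VIII and Appendices II and III].

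This report gives a conditional negative answer in the worst case. As in [4], we compare increases in the objective from a common starting image. For a $d\times d$ image, and under two mild bounds on the iterates, one iteration of PML-DePierro-3 achieves at least $1/(35d)$ of the increase from a sweep of PML-SAGE-5 (Theorem 1). Under a standard complexity assumption, no algorithm running in polylogarithmic parallel time improves this guarantee by a factor $d^\delta$ (Theorem 2). The competing algorithm may use any number of processors, and it need not be monotonic or resemble EM. The system matrix is a fixed matrix of lattice line sums, so only the data and the starting image vary.

Related work falls into three groups: 1) parallel coordinate methods, 2) lower bounds for parallel optimization, and 3) the complexity of discrete tomography.

Grouped coordinate updates for tomography were developed in [5, 6], and a recent survey still identifies the sequential dependence as an obstacle [7]. General analyses of parallel coordinate descent [8, 9] shrink the step according to the coupling between coordinates. Theorem 1 is a Poisson counterpart of those estimates. All of these results concern particular algorithms.

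Oracle lower bounds such as [10] restrict access to the objective, so they do not apply to a known system matrix. Exact linear programming is P-complete [11], even with nonnegative coefficients [12]. The closest earlier result that we know is by Kalai, Raz and Regev [13]. They showed that approximating a linear program over a specially constructed fixed polyhedron is P-hard under polylogarithmic-space reductions. Their proof rests on the no-signaling proofs of [14]; see also the refereed games of [15]. Our Lemma 1 is a version of that idea, and we do not claim it as new.

Reconstructing a *binary* image from three lattice directions is NP-hard [16]. That hardness comes from integrality, whereas our problem is concave and can be approximated in polynomial time. Lemma 2 is in the spirit of the switching constructions of [16] and of the universality theorem for transportation polytopes [17].

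The main contribution is Theorem 2, which has the sharp exponent and holds for an ordinary projection geometry. Its proof uses a stable encoding of a cone in a periodic image. We show that one sweep makes progress in *every* period of that image when the cone is nontrivial.

Section II specifies the model and the algorithms. Section III analyzes the simultaneous update. Section IV constructs the hard images, and Section V proves the lower bound. Section VI discusses its scope, and the Appendix proves Lemma 1.

## II. MODEL AND ALGORITHMS

### A. Problem

We use the notation of [4]. An image $\lambda\ge0$ has $p$ pixels, and ray $n$ has count $y_n$ and mean

$$\bar y_n(\lambda)=\sum_k a_{nk}\lambda_k+r_n ,$$

where $a_{nk}\ge0$, $r_n>0$ and $a_{\cdot k}=\sum_n a_{nk}>0$. The objective is $\Phi=L-P$, with

$$L(\lambda)=\sum_n\big(y_n\log\bar y_n-\bar y_n\big),\qquad P(\lambda)=\frac\beta4\sum_k\sum_{j\in\mathcal N_k}w_{kj}(\lambda_k-\lambda_j)^2 .$$

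The set $\mathcal N_k$ contains the at most eight neighbors of pixel $k$. The weights are $1$ for horizontal and vertical neighbors and $1/\sqrt2$ for diagonal ones. At an interior pixel they sum to $W=4+2\sqrt2$, so $6<W<7$. Write

$$e_k(\lambda)=\sum_n \frac{a_{nk}y_n}{\bar y_n(\lambda)},\qquad b_k=\partial_k^2P=\beta\sum_{j\in\mathcal N_k}w_{kj},\qquad \psi(u)=u-\log(1+u).$$

### B. Algorithms

A *sweep* of SAGE starts from $\lambda^0$ and visits each pixel once. Let $\lambda$ be the image on arrival at pixel $k$, and put $s_k=\lambda_k^0+z_k$. The pixel changes by the amount $\Delta_k\ge-\lambda_k^0$ that maximizes

$$\phi_k(\Delta)=s_ke_k(\lambda)\log\Big(1+\frac\Delta{s_k}\Big)-\big(a_{\cdot k}+\partial_kP(\lambda)\big)\Delta-\frac{b_k}2\Delta^2 . \tag{1}$$

PML-SAGE-5 takes $z_k=\min\{r_n/a_{nk}:a_{nk}\neq0\}$.

An iteration of PML-DePierro-3 puts $t_k=\lambda_k^0+m_k$. It adds to $\lambda^0$ the vector $\xi\ge-\lambda^0$ that maximizes

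$$\phi^\circ(\xi)=\sum_k\Big[\xi_k\,\partial_k\Phi(\lambda^0)-t_ke_k(\lambda^0)\,\psi(\xi_k/t_k)-b_k\xi_k^2\Big]. \tag{2}$$

Its standard design is $m_k=\min_n\big(r_n/\sum_ja_{nj}\big)$.

Nonnegative designs are *admissible* if $a_{nk}z_k\le r_n$ and $\sum_ka_{nk}m_k\le r_n$ for all indices. For such designs, each update raises $\Phi$ by at least the maximum of (1) or (2), respectively [4, Sections II–IV]. We write $\Gamma_{\rm SAGE}$ for the increase in $\Phi$ over one sweep, and $\Gamma_{\rm EM}$ for the increase over one simultaneous iteration.

*Definition 1:* A sweep is *moderate* if every image that it passes through, including the first and last, satisfies

$$y_n\le2\bar y_n\quad\text{for all }n,\qquad\qquad \partial_kP\ge-a_{\cdot k}/2\quad\text{for all }k .$$

### C. Geometry

Index the pixels by $(c,h)\in\{0,\dots,d-1\}^2$, so that $p=d^2$. Fix $V\ge3$ lattice directions, including those of the rows ($h$ constant), the columns ($c$ constant) and the diagonals ($c+h$ constant). The rays are the lines in these directions that contain a pixel. We set $a_{nk}=1$ if pixel $k$ lies on ray $n$, and $a_{nk}=0$ otherwise. Thus $a_{\cdot k}=V$, and the longest rays have $d$ pixels.

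A *raster order* is any order that visits the pixels of each ray from one end of the ray to the other. The usual row-by-row and column-by-column scans are examples.

*Definition 2:* Fix $\gamma\in(0,1]$. A *test problem* has the geometry above, background $r_n=d$ on every ray, and $\beta=\gamma/d$. Its starting image $\lambda^0$ has entries in $\{0,1\}$, and its data are $y=\bar y(\lambda^0)$.

The counts in a test problem are integers between $d$ and $2d$. At each pixel, the penalty and the likelihood have curvatures of the same order.

### D. Parallel Algorithms

A *fast parallel algorithm* is a uniform family of Boolean circuits with bounded fan-in and depth $(\log d)^{O(1)}$. It returns an image as a list of binary fixed-point numbers. The class contains all NC algorithms. For example, it allows polylogarithmically many projections, backprojections, Fourier transforms and matrix inversions in finite precision.

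We use only one property of these algorithms: each output bit can be computed with polylogarithmic working memory [18].

*Assumption 1:* Some problem solvable in polynomial time is not solvable in polylogarithmic space.

This is the usual conjecture $\mathsf P\not\subseteq\mathsf{polyL}$, which implies $\mathsf{NC}\ne\mathsf P$. Evaluating a Boolean circuit on given inputs is complete for $\mathsf P$ under logarithmic-space reductions [19]. Assumption 1 therefore says that circuits cannot be evaluated in polylogarithmic space.

## III. ONE SIMULTANEOUS UPDATE

The following comparison holds in exact arithmetic, for any system matrix and any order of the pixels.

*Theorem 1:* Suppose that the designs are admissible, that $0<s_k\le Zt_k$ for all $k$ with $Z\ge1$, and that the sweep is moderate. Then

$$\Gamma_{\rm EM}\ge\frac{\Gamma_{\rm SAGE}}{35Z}.$$

*Proof:* Consider the SAGE update of pixel $k$. Let $u=\Delta_k/s_k\ge-1$. Let $e$ be the value of $e_k$ before the update, and let $\tilde a$ be the value of $a_{\cdot k}+\partial_kP$ after it. Optimality in (1) gives $e\le(1+u)\tilde a$, with equality if $u>0$. Moderation gives $e\le2a_{\cdot k}$ and $\tilde a\ge a_{\cdot k}/2$, so $u\le3$. With the convention $0\log0=0$,

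$$\phi_k(\Delta_k)=s_ke\log(1+u)-\tilde a\Delta_k+\frac{b_k}2\Delta_k^2\ \ge\ \tilde as_k\big[(1+u)\log(1+u)-u\big]+\frac{b_k}2\Delta_k^2 .$$

The bracket equals $u^2\int_0^1(1-x)(1+xu)^{-1}dx$. The integral decreases in $u$ and exceeds $1/4$ at $u=3$. Summing over the pixels gives

$$\Gamma_{\rm SAGE}\ge\sum_k\Big(\frac{a_{\cdot k}}{8s_k}+\frac{b_k}2\Big)\Delta_k^2 . \tag{3}$$

Now evaluate (2) at the feasible point $\xi=\theta\Delta$, where $\theta=1/(16Z)$. Since $\xi_k/t_k\ge-1/16$, we have $\psi(\xi_k/t_k)\le\frac8{15}(\xi_k/t_k)^2$. Therefore

$$t_ke_k(\lambda^0)\psi(\xi_k/t_k)+b_k\xi_k^2\le\frac{128}{15}Z\theta^2\Big(\frac{a_{\cdot k}}{8s_k}+\frac{b_k}2\Big)\Delta_k^2 .$$

Concavity gives $\nabla\Phi(\lambda^0)\cdot\Delta\ge\Gamma_{\rm SAGE}$. Combining this with (3),

$$\Gamma_{\rm EM}\ge\Big(\theta-\frac{128}{15}Z\theta^2\Big)\Gamma_{\rm SAGE}=\frac7{240Z}\,\Gamma_{\rm SAGE}.\qquad\Box$$

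For the classical hidden data ($z_k=m_k=0$) and a positive starting image, $Z=1$. The sequential order alone then improves a moderate sweep by at most a constant factor, which agrees with the experiments in [4].

For the geometry of Section II.C with uniform background $r$, the standard designs are $z_k=r$ and $m_k=r/d$. We may then take $Z=d$, and the guarantee is $1/(35d)$.

## IV. CONSTRUCTION OF HARD IMAGES

### A. From Circuits to Cones

The usual linear program for a circuit can amplify errors exponentially in the depth of the circuit. We need a better conditioned encoding.

*Lemma 1:* Given a Boolean circuit of size at most $2^\ell$ with fixed inputs, one can compute in space $\ell^{O(1)}$ an integer $\kappa\ge1$ and a matrix $B\in\{0,\pm1\}^{I\times J}$ with no zero column. They satisfy $I,J,\kappa\le2^{\ell^{O(1)}}$ and have the following properties.

1. If the circuit has value 1, then $Bx=0$ for some nonzero $x\ge0$.
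2. If the circuit has value 0, then $\|x\|_1\le\kappa\|Bx\|_1$ for every $x\ge0$.

The proof is in the Appendix.

### B. From Cones to Tiles

For an $M\times M$ array $X$, let $\mathcal TX$ list its sums over the rows, the columns, and the *wrapped* diagonals, on which $c+h$ is constant modulo $M$.

*Lemma 2:* From $B$ one can compute in logarithmic space an integer $M$, with $36\le M=O(I^2J)$, and disjoint sets $S_+,S_-\subset\{2,\dots,M-3\}^2$. Their pixels have even coordinates, $|S_-|\le M$, and the following hold.

1. If the circuit has value 1, there is a nonzero array $v$ whose sum along every line in each of the $V$ directions is zero. It is nonnegative on $S_+$, nonpositive on $S_-$, and zero elsewhere.
2. If the circuit has value 0, every array $X$ that is nonnegative outside $S_-$ satisfies
$$\|X\|_1\le C\,\|\mathcal TX\|_1,\qquad C=\kappa M^2 .$$

*Proof:* Each variable becomes a closed polygon whose sides follow columns and diagonals. Each equation becomes a set of rows.

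*Step 1: polygons.* Put $G=4I+8$ and $H=(2I+1)G$. For $q=0,\dots,2I$, *track* $q$ consists of a lower row $2+qG$ and an upper row $2+qG+\omega_q$. Here $\omega_0=2$, and $\omega_q=4$ for $q\ge1$. Equation $i$ owns tracks $2i-1$ and $2i$.

A *move* in track $q$ goes from a column $c$ to a column $c\pm\omega_q$. It places a positive vertex in the column that it leaves and a negative vertex in the column that it reaches. The left vertex is placed in the upper row and the right vertex in the lower row, so the two share a diagonal. A right move adds $+1$ to the upper row sum and $-1$ to the lower. A left move does the opposite.

Suppose that column $j$ of $B$ has $Q\ge1$ nonzero entries. Polygon $j$ starts in image column $jH$ and makes these moves:

- for each nonzero $B_{ij}$, a right move, in track $2i-1$ if $B_{ij}=1$ and in track $2i$ if $B_{ij}=-1$;
- a right move in track 0;
- for each nonzero $B_{ij}$, a left move in the other track of equation $i$;
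- a left move in track 0.

Relative to $jH$, it visits the distinct columns $0,4,\dots,4Q,4Q+2,4Q-2,\dots,2$ and returns to $0$. It has $4Q+4\le G-4$ vertices. They are distinct, because consecutive moves use different tracks.

Let $v^j$ be the array of signs of these vertices. All column and diagonal sums of $\sum_jx_jv^j$ vanish. Each of the four rows of equation $i$ has sum $\pm(Bx)_i$, and every other row has sum zero.

Call a line *occupied* if it contains a vertex. The configuration has two properties.

(a) Each occupied column or diagonal contains exactly two vertices. They are consecutive on one polygon and have opposite signs.

(b) A pixel whose row, column and diagonal are all occupied is a vertex.

For columns, (a) is immediate. A pixel in a column of polygon $j$ and a row of track $q$ satisfies

$$2\le c+h-jH-qG\le G ,$$

so its diagonal determines both $j$ and $q$. That diagonal meets track $q$ in only two pixels. If it is occupied, these are the two vertices of one move, and it contains no other vertex. This proves (a) and (b).

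*Step 2: further directions.* Take the remaining directions $(\theta_1,\theta_2)\in\mathbb Z^2$ one at a time. For each of them, $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ are nonzero. Let $\Lambda$ be the least even integer exceeding four times the largest absolute coordinate so far. Adjoin a copy of the current configuration, translated by $\Lambda(\theta_1,\theta_2)$ and with all signs reversed.

The two halves share no row, column or diagonal, so (a) persists. Suppose that an occupied column, row and diagonal meet, and that they come from halves $i,i',i''\in\{0,1\}$. By the choice of $\Lambda$,

$$(i-i'')\theta_1+(i'-i'')\theta_2=0 .$$

The two coefficients both lie in $\{0,1\}$ or both lie in $\{0,-1\}$. Hence both vanish, and (b) persists.

Finally, translate by an even vector so that the smallest value of each coordinate is 2. Let $M$ be the larger of $3G$ and three more than twice the largest coordinate. Any pixel on an occupied row and an occupied column has $c+h<M$, so (a) and (b) also hold for wrapped diagonals. Let $S_+$ and $S_-$ be the positive and negative vertices. By (a), $|S_-|\le M$.

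*Step 3: value 1.* Start with $v=\sum_jx_jv^j$, where $x$ is given by Lemma 1. Its line sums vanish in the first three directions. At each doubling in Step 2, subtract the translate of $v$ from $v$. This cancels the sums in the new direction and preserves the earlier ones. The signs are as required.

*Step 4: value 0.* Put $\tau=\|\mathcal TX\|_1$. By (b), every pixel other than a vertex lies on an unoccupied line. Since $X$ is nonnegative on such lines, its total mass off the vertices is at most $\tau$. The restriction $X'$ of $X$ to the vertices therefore satisfies $\|\mathcal TX'\|_1\le4\tau$.

For each polygon in each copy, choose a positive vertex. Call the value of $X$ there the *amplitude* of the polygon; it is nonnegative. Let $\tilde X$ be the sum of the polygons' sign arrays, each multiplied by its amplitude.

Walk around a polygon and use (a). At each vertex, $|X'-\tilde X|$ is at most the total of the absolute sums of $X'$ over that polygon's columns and diagonals. Different polygons use different columns and diagonals, so

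$$\|X-\tilde X\|_1\le\tau+4(G-4)\tau\le4G\tau .$$

The row sums of $\tilde X$ thus have total absolute value at most $5G\tau$. They include, up to sign, the entries of $Bx$ for the amplitude vector $x$ of each copy. By Lemma 1, the amplitudes sum to at most $5\kappa G\tau$. Hence

$$\|X\|_1\le4G\tau+5\kappa G^2\tau\le\kappa M^2\tau .\qquad\Box$$

## V. THE LOWER BOUND

Let $d$ be a multiple of $M$, and divide the image into $M\times M$ *tiles*. Let $\lambda^0$ equal 1 on the copy of $S_-$ in every tile, and 0 elsewhere. The next three lemmas concern the resulting test problem and a raster sweep of PML-SAGE-5.

*Lemma 3:* The sweep is moderate.

*Proof:* We always have $y_n\le2d\le2\bar y_n$. The likelihood is largest at $\lambda^0$, and $\Phi$ never decreases, so $P\le P(\lambda^0)$ throughout the sweep. The image $\lambda^0$ has at most $d^2/M$ nonzero pixels, and they are isolated. Hence $P(\lambda^0)\le7d/(2M)$. Since $P$ is a nonnegative quadratic,

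$$(\partial_kP)^2\le2b_kP\le49/M<(V/2)^2 .\qquad\Box$$

*Lemma 4:* If the circuit has value 1, then

$$\Gamma_{\rm SAGE}\ge\frac{\gamma^3d}{V^2M^4}.$$

*Proof:* Fix a tile, and let $\eta$ be the largest $|\Delta_k|$ in it. We claim that $\eta\ge\gamma/(VM)$. We may assume $\eta<1$.

Place the array $v$ of Lemma 2 in this tile. Let $\hat e_k$ be the value of $e_k$ just before pixel $k$ is updated, and let $\hat P_k$ be the value of $\partial_kP$ just after. Optimality in (1) gives

$$\hat e_k\frac{s_k}{s_k+\Delta_k}-V-\hat P_k\le0 ,$$

with equality if the new pixel value is positive. Equality holds wherever $v_k<0$, since those pixels start at 1 and $\eta<1$. Multiply by $v_k$, sum, and use $\sum_kv_k=0$:

$$-\sum_kv_k\hat P_k\ \le\ -\sum_kv_k\hat e_k+\sum_kv_k\hat e_k\frac{\Delta_k}{s_k+\Delta_k}. \tag{4}$$

We estimate the three sums in turn.

No two vertices are neighbors. So $\partial_kP(\lambda^0)$ equals $\beta W$ on $S_-$ and zero on $S_+$. All neighbors of a vertex lie in the tile, which gives $|\hat P_k-\partial_kP(\lambda^0)|\le14\eta/d$ at the vertices. Half of the mass of $|v|$ lies on $S_-$. The left side of (4) is therefore at least $(3\gamma-14\eta)\|v\|_1/d$.

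For the second sum, consider a ray that meets the tile. In a raster order, its pixels inside the tile are consecutive among the updates on that ray. During these updates, $\bar y_n$ stays within $M\eta$ of its value before the first of them. As $y_n\le2d$ and $\bar y_n\ge d$, the ratio $y_n/\bar y_n$ stays within $2M\eta/d$ of a constant. That constant contributes nothing, because $v$ sums to zero along the ray. Summing over the rays gives

$$\Big|\sum_kv_k\hat e_k\Big|\le2VM\eta\,\|v\|_1/d .$$

The third sum is at most $2V\eta\|v\|_1/d$, because $\hat e_k\le2V$ and $s_k+\Delta_k\ge z_k\ge d$.

Thus (4) implies $3\gamma\le(2VM+2V+14)\eta\le3VM\eta$, which proves the claim.

The functional (1) is strongly concave with modulus $b_k\ge2\beta$. An update of size $\eta$ therefore raises $\Phi$ by at least $\beta\eta^2$. No update lowers $\Phi$, and there are $d^2/M^2$ tiles. $\Box$

For any image $\lambda\ge0$, add up the tiles of $\lambda-\lambda^0$ to form one $M\times M$ array $X$. Define

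$$F(\lambda)=\|X\|_1 .$$

*Lemma 5:* Every $\lambda\ge0$ satisfies $\Phi(\lambda)-\Phi(\lambda^0)\le7F(\lambda)/d$. Suppose in addition that the circuit has value 0, that $d\ge28C$, and that $\Phi(\lambda)\ge\Phi(\lambda^0)-E$ with $0\le E\le d$. Then

$$F(\lambda)\le228C^2d+6Cd\sqrt E .$$

*Proof:* The gradient $\nabla P(\lambda^0)$ vanishes on the border of each tile and is the same in all tiles. Its entries are at most $7/d$ in absolute value. By convexity, $P(\lambda^0)-P(\lambda)\le7F(\lambda)/d$.

Put $\rho_n=\bar y_n(\lambda)-y_n$. Let $D=\sum|\rho_n|$, where the sum is over the rows, columns and diagonals only. The counts on these rays total at most $8d^2$. Since $\psi(u)\ge u^2/(2+2|u|)$, the Cauchy–Schwarz inequality gives

$$L(\lambda^0)-L(\lambda)=\sum_ny_n\psi(\rho_n/y_n)\ge\frac{D^2}{2(8d^2+D)} .$$

Consequently

$$\Phi(\lambda)-\Phi(\lambda^0)\le\frac{7F(\lambda)}d-\frac{D^2}{2(8d^2+D)}, \tag{5}$$

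which proves the first statement.

Each entry of $\mathcal TX$ is the sum of $\rho_n$ over one residue class of parallel rays, so $\|\mathcal TX\|_1\le D$. The array $X$ is nonnegative outside $S_-$, because $\lambda^0$ vanishes there. If the circuit has value 0, Lemma 2 gives $F(\lambda)\le CD$. Then (5) yields

$$D^2\le2(8d^2+D)\Big(\frac{7CD}d+E\Big)\le114\,CdD+16d^2E+\frac{D^2}2 .$$

It follows that $D\le228Cd+6d\sqrt E$. Multiplying by $C$ completes the proof. $\Box$

*Theorem 2:* Fix the directions of Section II.C, constants $\gamma\in(0,1]$ and $\delta>0$, and a raster order for each $d$. Under Assumption 1, no fast parallel algorithm, given $y$ and $\lambda^0$, performs either of the following tasks on all test problems whose PML-SAGE-5 sweep is moderate.

(A) Return $\lambda\ge0$ with $\ \Phi(\lambda)-\Phi(\lambda^0)\ge d^{\delta-1}\,\Gamma_{\rm SAGE}$.

(B) Return $\lambda\ge0$ with $\ \Phi(\lambda)\ge\max\Phi-d^{1-\delta}$.

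*Proof:* Decreasing $\delta$ makes both tasks easier, so assume that $1/\delta$ is an integer and $\delta\le1/2$. Given a circuit of size at most $2^\ell$, apply Lemmas 1 and 2, and form the test problem above with

$$d=(CM)^{16/\delta}.$$

Then $C,M\le d^{\delta/16}$ and $\log d=\ell^{O(1)}$. By increasing $\kappa$, we may assume that $d$ exceeds any given constant. The sweep is moderate by Lemma 3.

Suppose that $\lambda$ solves task (A).

- If the circuit has value 1, Lemmas 4 and 5 give $F(\lambda)\ge\gamma^3d^{1+3\delta/4}/(7V^2)$.
- If it has value 0, then $\Phi(\lambda)\ge\Phi(\lambda^0)$. Lemma 5 with $E=0$ gives $F(\lambda)\le228\,d^{1+\delta/8}$.

For large $d$, comparing $F(\lambda)$ with $d^{1+\delta/2}$ determines the value of the circuit.

Suppose instead that $\lambda$ solves task (B).

- If the circuit has value 1, use $\max\Phi\ge\Phi(\lambda^0)+\Gamma_{\rm SAGE}$. Lemmas 4 and 5 give $F(\lambda)\ge\gamma^3d^{2-\delta/4}/(7V^2)-d^{2-\delta}/7$.
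- If it has value 0, Lemma 5 with $E=d$ gives $F(\lambda)\le228\,d^{1+\delta/8}+6\,d^{3/2+\delta/16}$.

For large $d$, comparing $F(\lambda)$ with $d^{7/4}$ determines the value.

Each bit of the test problem can be computed from the circuit in space $\ell^{O(1)}$. A fast parallel algorithm can be simulated in space $(\log d)^{O(1)}=\ell^{O(1)}$, recomputing its input bits whenever they are needed. Computing $F$ requires only additions, subtractions and comparisons, which also fit in this space. A fast parallel algorithm for either task would therefore evaluate circuits in polylogarithmic space, contrary to Assumption 1. $\Box$

*Remark:* Lemmas 3 and 4 use only that $z_k\ge d$ and that each update gains at least the maximum of (1). Theorem 2 therefore also holds for the iteration-dependent design PML-SAGE-6 of [4].

## VI. DISCUSSION

Theorems 1 and 2 apply to the same test problems, and their exponents match. Subject to Assumption 1, one iteration of PML-DePierro-3 already has the best worst-case guarantee of any fast parallel algorithm, up to a factor $d^\delta$. The bound covers new choices of $m_k$, new complete-data spaces, preconditioning, momentum, and grouped SAGE, provided that the total parallel time is polylogarithmic.

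The factor $d$ has a simple source. When the encoded cone is nontrivial, a sweep makes progress in each of $d^2/M^2$ tiles. When it is trivial, the possible progress is controlled by the residuals on only $O(d)$ rays. The nonnegativity constraint is essential to the argument, since it is what makes the admissible perturbations a cone rather than a subspace.

Some complexity assumption is unavoidable. Task (B) is a concave maximization that can be done in polynomial time. If Assumption 1 were false, it could be done in polylogarithmic space, and hence by a fast parallel algorithm [18].

The result is asymptotic and concerns the worst case. The hard images are sparse and very large, their counts are mostly background, and the starting image is part of the input. The number of directions is arbitrary but fixed. We make no claim about typical clinical data, about geometries in which the number of views grows with $d$, or about a lower bound for $\beta=0$.

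Two complexity questions remain. Theorem 2 does not exclude parallel time equal to a small power of $d$. Also, the matrix in Lemma 1 has quasi-polynomial size. A logarithmic-space construction with $I$, $J$ and $\kappa$ polynomially bounded would exclude NC algorithms under the weaker assumption $\mathsf{NC}\ne\mathsf P$.

## VII. APPENDIX: PROOF OF LEMMA 1

We combine the arithmetization of circuits in [20], the local marginals of Sherali and Adams [21], and the standard correction of a polynomial along random lines. The layer-by-layer argument is in the style of [14].

*A table of polynomials.* We may assume that the circuit consists of constant inputs and NAND gates, labeled by $\{0,1\}^\ell$. Put $\nu=5\ell+1$, and let $\mathbb F$ be a prime field with $\nu<|\mathbb F|\le2\nu$.

Let $\chi(g)$ indicate that $g$ is an input with value 1. Let $w(g,a,b)$ indicate that $g$ is a gate with first input $a$ and second input $b$. Extend both functions multilinearly over $\mathbb F$, and define

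$$Y_0=0,\qquad Y_{i+1}(g)=\chi(g)+\sum_{a,b\in\{0,1\}^\ell}w(g,a,b)\big(1-Y_i(a)Y_i(b)\big).$$

Each $Y_i$ is multilinear. By induction on depth, $Y_{2^\ell}(g)$ is the value of $g$ for every Boolean label $g$.

Divide each round of this recursion into $2\ell+2$ steps. First form the summand, then sum over one Boolean variable at a time, and finally add $\chi$. This gives polynomials $f_0=0,f_1,\dots,f_T$ on $\mathbb F^{3\ell}$, where $T=2^\ell(2\ell+2)$. Each has total degree less than $\nu$. Each value $f_t(u)$ is a known function of at most two values of $f_{t-1}$, at points determined by $t$ and $u$.

Call $(t,u)$ a *cell* of *layer* $t$, and call $f_t(u)$ its *correct* value. The cells on which it depends are its *parents*. One cell of layer $T$, the *output cell*, has the value of the circuit as its correct value.

*The matrix.* An assignment $\alpha$ of field elements to a set of cells is *legal* if it passes each of the following tests whose cells all lie in that set.

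1. A cell of layer 0 has value 0.
2. A cell of a later layer has the value prescribed by its parents.
3. $\sum_{i=0}^\nu(-1)^i\binom\nu i\,\alpha(t,u+ih)=0$, for any $t$ and any $u,h\in\mathbb F^{3\ell}$.
4. The output cell has value 1.

Restrictions of legal assignments are legal. The correct values pass the first three tests, the third because the degrees are less than $\nu$.

Let $\rho$ be the least positive integer with $2\rho\nu^2(T+1)\le2^{\rho-1}$, so that $\rho=O(\ell)$. Put $\sigma=\rho\nu$ and $K=3\sigma+2\sigma^2\nu$. Introduce a variable $x_\alpha$ for every legal assignment to at most $K$ cells. For every legal $\alpha$ on fewer than $K$ cells, and every cell $c$ outside its domain, let $Bx$ have the entry

$$x_\alpha-\sum_{\alpha'}x_{\alpha'} , \tag{6}$$

where $\alpha'$ runs over the legal extensions of $\alpha$ to $c$.

Every variable occurs in some entry. Rows and columns of $B$ have names of length $\ell^{O(1)}$. Legality can be tested in space $\ell^{O(1)}$, since $\chi$ and $w$ can be evaluated by summing over the gates. This gives the stated size and space bounds for $B$.

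If the circuit has value 1, set $x_\alpha=1$ when $\alpha$ is correct on its whole domain, and $x_\alpha=0$ otherwise. Then $x\ne0$ and $Bx=0$.

*Local measures.* Now suppose that the circuit has value 0. Fix $x\ge0$ and put $\eta=\|Bx\|_1$. For a set $U$ of at most $K$ cells, the variables with domain $U$ define a measure $\mu_U$ on legal assignments. If $U\subseteq U'$, $|U'|\le K$, and an event $\mathcal E$ depends only on $U$, then

$$|\mu_U(\mathcal E)-\mu_{U'}(\mathcal E)|\le\eta . \tag{7}$$

To see this, add the cells of $U'\setminus U$ one at a time. The successive differences are sums of distinct entries (6). In particular, each $\mu_U$ has total mass within $\eta$ of $x_\emptyset$.

Let $R$ be a list of $\sigma$ independent uniform cells of layer $t$. Define

$$\pi_t=\mathbb E\,\mu_R(R\text{ is correct}),\qquad\varepsilon=2\sigma\nu\,(2^{-\rho}x_\emptyset+3\eta).$$

Here a list or set is correct if all its cells are. By the first test, $\pi_0\ge x_\emptyset-\eta$.

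Let $R'$ be an independent copy of $R$. Then

$$\mathbb E\,\mu_{R\cup R'}(R\text{ is correct and }R'\text{ has at least }\rho\text{ wrong entries})\le2^{-\rho}(x_\emptyset+\eta). \tag{8}$$

Indeed, exchange the $j$th entries of the two lists with probability $1/2$, independently for each $j$. This changes neither their joint distribution nor their union. For a fixed assignment to the union, the event requires at least $\rho$ pairs that contain a wrong entry, and it fixes the orientation of every such pair. Its probability over the exchanges is therefore at most $2^{-\rho}$.

*From random cells to prescribed cells.* We claim that every set $U$ of at most $2\sigma$ cells of layer $t$ satisfies

$$\mu_U(U\text{ is correct})\ge\pi_t-\varepsilon+2\eta . \tag{9}$$

For each $u\in U$, choose independent uniform directions $h_{u,1},\dots,h_{u,\sigma}$. For $1\le i\le\nu$, form the list $R_{u,i}=(u+ih_{u,j})_{j\le\sigma}$ in layer $t$. Since $i\neq0$ in $\mathbb F$, each such list is distributed as $R$ and is independent of $R$. The union $U'$ of $U$, $R$ and all these lists has at most $K$ cells.

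Suppose that a legal assignment to $U'$ is wrong at $u\in U$. By the third test, for every $j$ it is wrong at $u+ih_{u,j}$ for some $i\ge1$. Hence some list $R_{u,i}$ has at least $\sigma/\nu=\rho$ wrong entries. There are at most $2\sigma\nu$ lists, so (7), (8) and the union bound give

$$\mathbb E\,\mu_{U'}(R\text{ is correct and }U\text{ is not})\le2\sigma\nu\,(2^{-\rho}x_\emptyset+2\eta).$$

Passing from $\mu_R$ to $\mu_{U'}$ and then to $\mu_U$ loses at most $2\eta$ more. Since $2\sigma\nu\ge4$, this proves (9).

*Induction on the layers.* Apply (9) to the parents of a list of $\sigma$ cells in layer $t+1$. By the second test, the list is correct whenever its parents are. Two uses of (7), followed by averaging over the list, give $\pi_{t+1}\ge\pi_t-\varepsilon$.

Finally, apply (9) to the output cell. By the fourth test it is never correct. Therefore

$$x_\emptyset\le\eta+(T+1)\varepsilon\le\eta+\tfrac12x_\emptyset+3\cdot2^{\rho-1}\eta .$$

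Every variable is at most $x_\emptyset+\eta\le2^{\rho+3}\eta$. The lemma follows with $\kappa=2^{\rho+3}J$. $\Box$
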